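\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\code}{code}

\begin{document}

\title{\textbf{Optimality versus Strict Fej\'er Monotonicity Is Undecidable for Superiorized Sequential Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Zaslavski proved that a superiorized string-averaging projection method either converges to a constrained minimizer or is eventually strictly Fej\'er monotone with respect to a set of minimizers. They asked for conditions that tell the two cases apart in advance.

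We show that no algorithm can do this in general, even for sequential projections onto rational half-spaces, a linear objective function, and geometric step-sizes with any prescribed rational ratio. In our example the feasible set is the nonnegative orthant, described by a fixed redundant system of inequalities, and the unperturbed method reaches it in one sweep from every point. The superiorized method starts at the unique minimizer, and it is undecidable, given the objective function, whether it converges back to that point. Hence it is also undecidable whether superiorization does at least as well as the unperturbed method. For simultaneous projections with fixed weights, in contrast, both questions are decidable for all solvable rational linear programs and rational geometric step-sizes.
\end{abstract}

\noindent\textbf{Keywords} Cimmino's method, counter machine, guarantee question, linear superiorization, sequential projections, strict Fej\'er monotonicity, undecidability.

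\noindent\textbf{Mathematics Subject Classification (MSC)} 90C25, 90C05, 65K10, 03D35.

\section{Introduction}

\textbf{What is to be decided}. Superiorization inserts summable steps of objective function reduction between the iterations of a feasibility-seeking algorithm. The perturbed iterates still converge to a feasible point, and one hopes that this point has a lower objective function value than the unperturbed limit.

For dynamic string-averaging projections, Censor and Zaslavski \cite[Theorem 4.1]{CZ15} proved a theorem of alternatives. Either the limit is a constrained minimizer, or the iterates eventually move strictly closer to a set of minimizers at every step. Two questions accompany that theorem. The first asks for conditions which predict the alternative that will occur. The second, now called the guarantee question, asks when the superiorized limit is at least as good as the unperturbed one. We study how complete an answer to these questions can be.

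\textbf{Contribution}. We work with half-spaces, a linear objective function and geometric step-sizes, which is the step-size rule suggested in \cite[Remark 4.1]{CZ15}. Theorem \ref{thm:main} shows that, for the fully sequential method and rational data, both questions are as hard as the halting problem. Consequently, no sufficient condition that can be confirmed by a finite computation covers all instances with an optimal limit, or all instances for which the guarantee holds. Moreover, no algorithm that terminates on every instance can supply valid constants for the strict Fej\'er inequality of \cite{CZ15}.

The difficulty is created by the perturbations. The optimization problem in our example is to minimize a linear function with positive coefficients over the nonnegative orthant, described with redundant inequalities. The starting point is the solution. The unperturbed algorithm stops after one sweep, wherever it starts. The perturbations, however, make the constraints violated again in every iteration, and the projections that restore feasibility then execute one step of a counter machine.

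Theorem \ref{thm:sim} shows that the other extreme case of string-averaging behaves differently. For the fully simultaneous method with fixed weights, the superiorized iteration is eventually governed by a single affine piece of the algorithmic operator. No nondegeneracy assumption is needed. For rational data the limit can therefore be computed exactly, and both questions are decidable.

\textbf{Related work}. Superiorization originates in \cite{BDHK07}, and its use for linear programs was studied in \cite{C17}. Barshad and Censor \cite{BC26a} extend the theorem of alternatives to modular string-averaging, and suggest that the optimal case may be characterized under additional conditions. The guarantee question was analyzed by concentration of measure in \cite{CL21}, and examples in which the guarantee fails appear in \cite{ACGT23,BCMWW25}. Sufficient conditions for it are given in \cite{BC26b}, whose authors point out that these cannot in general be verified while the algorithm runs. Our result shows that a condition covering all successful instances must have this drawback. We know of no earlier undecidability result for superiorization. The noncomputability results of \cite{BHV21} for linear programming concern input that is accessed through approximations, whereas our input is exact.

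We borrow several techniques. Simulation of machines by piecewise affine maps is classical \cite{KCG94,SS95}, and it was used in \cite{BBKT01} to prove undecidability of asymptotic properties. Our task is to realize such a simulation by projections that are trivial when left unperturbed. One-sweep termination is an elementary case of finite termination for obtuse cones; see \cite{G80}. The proof of Theorem \ref{thm:sim} uses error bounds in the manner of \cite{LT93}, and limiting trajectories as in stochastic approximation \cite{B99}.

\textbf{Paper structure}. Section \ref{sec:sm} describes the algorithm and Section \ref{sec:pre} collects the facts that we quote. The results are stated and discussed in Section \ref{sec:res}. The sequential case is proved in Section \ref{sec:seq} and the simultaneous case in Section \ref{sec:sim}. Section \ref{sec:con} concludes.

\section{Linear Superiorization}\label{sec:sm}

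Write $t_+:=\max\{t,0\}$, and let $e_j$ denote the $j$th unit vector. Consider half-spaces
\[
C_i:=\{x\in\R^J\mid \ip{n^i}{x}\ge\theta_i\},\qquad n^i\ne0,\quad i=1,\dots,m,
\]
with $C:=\bigcap_i C_i\neq\emptyset$. The projection onto $C_i$ is
\begin{equation}\label{eq:proj}
P_i(x)=x+\frac{(\theta_i-\ip{n^i}{x})_+}{\|n^i\|^2}\,n^i .
\end{equation}
Let $\phi(x):=\ip{c}{x}$ with $c\ne0$, and put $v:=c/\|c\|$. We assume that the set $C_{min}$ of minimizers of $\phi$ over $C$ is nonempty. The fully sequential and the fully simultaneous (Cimmino) operators are
\[
T_{seq}:=P_m\cdots P_1,\qquad T_{sim}:=\sum_{i=1}^m w_iP_i,
\]
where the weights $w_i>0$ are fixed and add up to $1$.

\begin{algorithm}\label{alg}
Let $T$ be $T_{seq}$ or $T_{sim}$, and let $\{b_k\}_{k=0}^\infty$ be positive and summable.

\textbf{Initialization}: choose $y^0\in\R^J$.

\textbf{Iterative step}: put $p^k:=y^k-b_kv$ and $y^{k+1}:=T(p^k)$.
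\end{algorithm}

This is \cite[Algorithm 4.1]{CZ15} for a linear objective function. All inner steps of that algorithm have the direction $-v$, so they merge into one step of length $b_k=\sum_{n=0}^{N_k-1}\beta_{k,n}$. We write $B_k:=\sum_{j\ge k}b_j$, and call the step-sizes \emph{geometric} if
\begin{equation}\label{eq:geom}
b_k=ba^k,\qquad b>0,\quad 0<a<1.
\end{equation}
This holds, for example, when $N_k$ is constant and the $\beta_{k,n}$ are the consecutive terms of a geometric sequence.

\section{Preliminaries}\label{sec:pre}

We quote the following special case of \cite[Theorem 12]{CZ13} and \cite[Theorem 4.1]{CZ15}.

\begin{theorem}\label{thm:cz}
The sequence $\{y^k\}$ of Algorithm \ref{alg} converges to a point $y^*\in C$, and the unperturbed sequence $\{T^k(y^0)\}$ converges to a point $x^*\in C$. Exactly one of the following holds:

(a) $y^*\in C_{min}$;

(b) $y^*\notin C_{min}$, and there are $k_0\in\N$ and $c_0\in\left]0,1\right[$ such that
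\begin{equation}\label{eq:fejer}
\|y^{k+1}-x\|^2\le\|y^k-x\|^2-c_0b_k\quad\text{for all }x\in C_{min},\ k\ge k_0.
\end{equation}
\end{theorem}

Inequality (\ref{eq:fejer}) is the form obtained at the end of the proof in \cite{CZ15}, where the sum of the $\beta_{k,n}$ starts at $n=0$. We say that \emph{the guarantee holds} if $\phi(y^*)\le\phi(x^*)$.

A \emph{counter machine} has finitely many counters with values in $\N=\{0,1,\dots\}$ and finitely many states, among them an initial state $q_0$ and a halting state $h$. Each state other than $h$ carries one of two kinds of instruction:
\begin{itemize}
\item increase counter $j$ by one and go to state $q'$;
\item if counter $j$ is zero, go to $q'$, and otherwise decrease it by one and go to $q''$.
\end{itemize}
An instruction of the first kind is one \emph{transition}. An instruction of the second kind consists of two transitions, the zero branch and the decrement. For every recursively enumerable set $W\subseteq\N$ there is a counter machine which, started in $q_0$ with counter values $(\ell,0,\dots,0)$, reaches $h$ if and only if $\ell\in W$; see \cite{M67}.

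\section{Deciding Between the Alternatives}\label{sec:res}

Our main result is the following example.

\begin{theorem}\label{thm:main}
Let $W\subseteq\N$ be recursively enumerable and let $0<a_0<1$. There are a dimension $J$ and nonzero vectors $n^1,\dots,n^m\in\N^J$, among which are all the unit vectors, with the following property. From $\ell\in\N$ and a rational $a\in\left[a_0,1\right[$ one can compute a vector $c\in\Q^J$ with positive entries such that, with $\theta_1=\dots=\theta_m=0$:

(i) $C=\R^J_+$, $C_{min}=\{0\}$, and $T_{seq}(x)\in C$ for every $x\in\R^J$;

(ii) for every $b>0$, Algorithm \ref{alg} with $T=T_{seq}$, $y^0=0$ and $b_k=ba^k$ satisfies alternative (b) if $\ell\in W$, and alternative (a) if $\ell\notin W$.
\end{theorem}

Once $a$ and $b$ are chosen, only the objective function varies with $\ell$.

\begin{corollary}\label{cor}
Fix a rational $a\in\left]0,1\right[$, $b=1$, and a recursively enumerable set $W$ that is not decidable. For the instances of Theorem \ref{thm:main}, indexed by $\ell$, the following hold.

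(i) No algorithm decides which alternative occurs, and no algorithm decides whether the guarantee holds.

(ii) Any sufficient condition for (a), or for the guarantee, that is satisfied on a recursively enumerable set of indices misses infinitely many $\ell$ for which both (a) and the guarantee hold.

(iii) There are no computable functions $k_0:\N\to\N$ and $c_0:\N\to\Q\cap\left]0,1\right[$ such that (\ref{eq:fejer}) holds with $k_0(\ell)$ and $c_0(\ell)$ whenever instance $\ell$ satisfies (b).
\end{corollary}

No such example exists for simultaneous projections.

\begin{theorem}\label{thm:sim}
Consider Algorithm \ref{alg} with $T=T_{sim}$ and geometric step-sizes (\ref{eq:geom}). There are $k_1\in\N$ and $I\subseteq\{1,\dots,m\}$ such that, for all $k\ge k_1$,
\begin{equation}\label{eq:pattern}
\ip{n^i}{p^k}\le\theta_i\ \text{ for }i\in I,\qquad \ip{n^i}{p^k}\ge\theta_i\ \text{ for }i\notin I.
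\end{equation}
There is an algorithm which, given rational $n^i,\theta_i,w_i,c,y^0,a,b$, computes $y^*$ and $x^*$ exactly, as vectors of real algebraic numbers. In particular, it decides which alternative occurs and whether the guarantee holds.
\end{theorem}

\begin{remark}\label{rem}
\leavevmode
\begin{enumerate}
\item Theorem \ref{thm:main} concerns exact optimality. If $z$ is the point of $C$ nearest to $y^k$, nonexpansivity gives $\|y^*-z\|\le\|y^k-z\|+B_k$. Hence
\[
\|y^*-y^k\|\le2\dist(y^k,C)+B_k.
\]
For rational data and geometric step-sizes, $y^*$ and $x^*$ can thus be approximated to any accuracy. Alternative (b), or a failure of the guarantee, can always be confirmed in finite time. So the two questions are no harder than the halting problem, and the lower bound of Theorem \ref{thm:main} cannot be raised.
\item The inequalities in Theorem \ref{thm:main} other than $x_j\ge0$ are redundant. They do not change $C$, but they do change the iteration.
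\item The rate of decay of the step-sizes matters. For systems like those of Theorem \ref{thm:main}, Proposition \ref{prop:slow} gives a formula for $y^*$ whenever $b_k/B_k\to0$.
\end{enumerate}
\end{remark}

\section{The Main Result: Undecidability for Sequential Projections}\label{sec:seq}

In this section, to \emph{apply} a nonzero vector $n\ge0$ means to project onto $\{x\mid\ip nx\ge0\}$. By (\ref{eq:proj}), this never decreases a coordinate. Applying $e_j$ replaces $x_j$ by $(x_j)_+$.

\subsection{Auxiliary results}

We define \emph{expressions} in the variables $\xi_1,\dots,\xi_d$ recursively. Each variable is an expression. If $f_1,\dots,f_r$ are expressions, where $r\ge0$, then so is
\begin{equation}\label{eq:expr}
(\gamma_0+\gamma_1f_1+\dots+\gamma_rf_r)_+,
\end{equation}
for any rational \emph{bias} $\gamma_0$ and nonzero rational \emph{weights} $\gamma_1,\dots,\gamma_r$. We regard an expression as a tree, so that repeated subexpressions are separate copies.

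The next lemma says that one perturbation followed by one sweep can evaluate any expressions, up to a common small factor.

\begin{lemma}\label{lem:sweep}
Let $F=(F_1,\dots,F_d)$ be expressions and let $\lambda_0>0$. There are an integer $D>d$, a rational $\lambda\in\left]0,\lambda_0\right]$, and a finite list of nonzero vectors in $\Q^D_+$ containing every unit vector, all independent of the biases of $F$, with the following property. Let $U$ apply the vectors of the list in order. From the biases and a rational $a\in\left]0,1\right[$ one can compute a vector $\hat c\in\Q^D$ with positive entries and a bounded rational box $Z\subset\R^{D-d}_+$ containing $0$, such that
\begin{equation}\label{eq:sweep}
U\big((\xi,\zeta)-\hat c\big)\in\{\lambda F(\xi)\}\times aZ\quad\text{for all }\xi\in[0,1]^d,\ \zeta\in Z.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that each $F_i$ has the form (\ref{eq:expr}), because $\xi_j=(\xi_j)_+$ on the cube. By inserting $\xi_1-\xi_1$ we may also assume that $r\ge1$ in every occurrence of (\ref{eq:expr}).

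Call the first $d$ coordinates the \emph{memory}. The other coordinates are introduced as needed, and are of two kinds, \emph{sources} and \emph{wires}. Call the entries of $\hat c$ the \emph{costs}. Each memory coordinate has cost $1$. Each wire has a cost $M$, which is chosen last. The box $Z$ consists of the vectors whose sources are $0$ and whose wires lie in $[0,M]$.

After $\hat c$ is subtracted, memory coordinate $i$ equals $-(1-\xi_i)$, each source equals minus its cost, and each wire is nonpositive. The list begins with the unit vectors of all wires. These set every wire to $0$, so nothing that follows depends on $\zeta$ or on $M$.

\emph{Gates.} Take a coordinate $s$ with current value $-\sigma\le0$, some input wires $j$ with values $x_j\ge0$, and some output coordinates $l$ with value $0$, all distinct. For rational $\omega_j>0$, a \emph{gate} applies
\[
n:=e_s+\sum_j\omega_je_j+\sum_le_l
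\]
and then $e_s$. The first projection adds $\pi n$, where
\begin{equation}\label{eq:gate}
\pi=\|n\|^{-2}\Big(\sigma-\sum_j\omega_jx_j\Big)_+\le\sigma .
\end{equation}
Thus every output receives the value $\pi$. Coordinate $s$ remains nonpositive, and the second projection sets it to $0$. The input wires may increase, but no wire will serve as an input twice.

\emph{Reading the memory.} For each $i\le d$ use a gate with $s=i$, no inputs, and one new output wire for each occurrence of $\xi_i$ in $F$. These wires receive $(1-\xi_i)/\|n\|^2$. After these $d$ gates the memory is $0$. Every later gate uses a new source as its coordinate $s$, so its $\sigma$ is a cost that we are free to choose.

Say that a wire \emph{carries} an expression $f$ if its value is $\alpha+\kappa f(\xi)$ for all $\xi\in[0,1]^d$, where $\alpha$ and $\kappa\ne0$ are rational and $\kappa$ does not depend on the biases. Every occurrence of a variable is now carried by its own wire.

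\emph{Changing signs.} Feed a wire carrying $f$ into a gate with one input, $\omega=1$, and one new output wire. By (\ref{eq:gate}) we know an upper bound for the input. If $\sigma$ exceeds that bound, the output is $(\sigma-\alpha-\kappa f)/3$. With one or two such gates we can therefore give $\kappa$ either sign and make $\alpha$ as large as we wish.

\emph{Evaluating.} We process the trees from the leaves to the roots. Consider a subexpression $f$ of the form (\ref{eq:expr}) whose terms $f_j$ are carried by wires with values $\alpha_j+\kappa_jf_j$. By the preceding step we can arrange that
\[
\omega_j:=-\gamma_j/\kappa_j>0\quad\text{and}\quad\sigma:=\gamma_0+\sum_j\omega_j\alpha_j>0.
\]
The gate with these data and a single output produces exactly $f(\xi)/\|n\|^2$. The biases affect only the costs, and not the vector $n$. If $f$ is not a root, the output is a new wire, which then carries $f$. If $f$ is the root of $F_i$, the output is memory coordinate $i$.

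\emph{Equalizing the factors.} Choose a positive rational $\lambda\le\lambda_0$ such that $1/\lambda>\|n\|^2$ for each of the $d$ root gates. By Lagrange's four-square theorem, $1/\lambda-\|n\|^2$ is a sum of at most four squares of positive rationals. Add new input wires to the root gate, with these rationals as their coefficients $\omega_j$. These wires have value $0$, so in (\ref{eq:gate}) only $\|n\|^2$ changes, and it becomes $1/\lambda$.

At the end of the list the memory is $\lambda F(\xi)$ and every source is $0$. By (\ref{eq:gate}), all wires lie in $[0,M']$ for a computable rational $M'>0$ that does not depend on $M$. Taking $M:=M'/a$ gives (\ref{eq:sweep}). Every unit vector has been used.
\end{proof}

Next we write a counter machine in terms of expressions. We use a variable $R$, a variable $s_q$ for each state, and a variable $u_j$ for each counter. For a configuration $\Gamma$ with state $q$ and counter values $\nu_j$, let $\code(\Gamma)$ be the vector $(R,s,u)$ given by
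\[
R=1,\qquad s=e_q,\qquad u_j=2^{-\nu_j}.
\]

\begin{lemma}\label{lem:machine}
For each counter machine there is a vector $\Phi$ of expressions in $(R,s,u)$ such that $\Phi(0)=0$ and
\[
\Phi(\rho\code(\Gamma))=\rho\code(\Gamma')
\]
for every $\rho>0$ and every non-halting configuration $\Gamma$ with successor $\Gamma'$.
\end{lemma}

\begin{proof}
At the point $\rho\code(\Gamma)$, the expression $z_j:=(2u_j-R)_+$ equals $R$ if $\nu_j=0$ and equals $0$ otherwise. For a transition $\tau$ that leaves state $q$ and concerns counter $j$, put
\[
g_\tau:=\begin{cases}
s_q,&\text{for an increment},\\
(s_q+z_j-R)_+,&\text{for a zero branch},\\
(s_q-z_j)_+,&\text{for a decrement}.
\end{cases}
\]
Then $g_\tau=R$ for the transition taken from $\Gamma$, and $g_\tau=0$ for all others. Let $\mu_{\tau,j}$ be $1/2$ if $\tau$ increases counter $j$, be $2$ if it decreases it, and be $1$ otherwise. Define
\[
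\Phi_R:=R,\qquad
\Phi_{s_q}:=\Big(\sum_{\tau\text{ enters }q}g_\tau\Big)_+,\qquad
\Phi_{u_j}:=\Big(\sum_\tau(\mu_{\tau,j}u_j+2g_\tau-2R)_+\Big)_+ .
\]
Since $\mu_{\tau,j}u_j\le2R$, only the transition that is taken contributes to $\Phi_{u_j}$, and it contributes $\mu_{\tau,j}u_j$. All biases are $0$, so $\Phi(0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The first sweep will load the input of the machine. It will also raise one coordinate by exactly the amount that all remaining perturbations can take away. If the machine halts, that coordinate is raised a little more, and it can no longer return to zero.

\begin{proof}
\emph{The construction.} Take a counter machine for $W$ and the corresponding $\Phi$ from Lemma \ref{lem:machine}. Let $\Gamma_0,\Gamma_1,\dots$ be its configurations on input $\ell$. Introduce two more variables $\chi$ and $o$, and write $\xi=(R,s,u,\chi,o)\in\R^d$ and $\iota:=(1-\chi)_+$. Define $F$ by
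\begin{align*}
F_R&:=(\Phi_R+\iota)_+,\\
F_{s_{q_0}}&:=(\Phi_{s_{q_0}}+\iota)_+,& F_{s_q}&:=\Phi_{s_q}\quad(q\ne q_0),\\
F_{u_1}&:=\big(\Phi_{u_1}+(2^{-\ell}-\chi)_+\big)_+,& F_{u_j}&:=(\Phi_{u_j}+\iota)_+\quad(j>1),\\
F_\chi&:=(a/\lambda)_+,& F_o&:=(\chi-s_h)_+ .
\end{align*}
Here $\lambda$ is given by Lemma \ref{lem:sweep} with $\lambda_0=a_0$. This is not circular, because $a/\lambda$ enters $F$ only as a bias. The same is true of $2^{-\ell}$, so $\lambda$ and the list of vectors depend on neither $a$ nor $\ell$. We have
\begin{equation}\label{eq:F0}
F(0)=(\code(\Gamma_0),\,a/\lambda,\,0),
\end{equation}
and the $(R,s,u)$-part of $F$ equals $\Phi$ when $\chi=1$.

Let $U$, $\hat c$ and $Z$ be as in Lemma \ref{lem:sweep}. Add two coordinates $t$ and $r$, so that $J=D+2$. Extend the vectors of the list by zeros, and append
\begin{equation}\label{eq:last}
e_o+e_t+e_r,\qquad e_r,\qquad e_t
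\end{equation}
in this order. Clearing denominators does not change the half-spaces and gives $n^1,\dots,n^m$. Extend $\hat c$ to $c$ by
\[
c_t:=(1-a)\lambda/2,\qquad c_r:=\lambda+a\lambda/2 .
\]

\emph{Proof of (i).} The $n^i$ are nonnegative and include all unit vectors, so $C=\R^J_+$. Since $c$ has positive entries, $C_{min}=\{0\}$. During a sweep each coordinate is made nonnegative at some point, and no coordinate ever decreases. Hence $T_{seq}(x)\in C$.

\emph{Proof of (ii).} Put $z^k:=\|c\|\,y^k/(ba^k)$. Since $T_{seq}$ is positively homogeneous,
\begin{equation}\label{eq:scaled}
z^0=0,\qquad az^{k+1}=T_{seq}(z^k-c).
\end{equation}
Write $z^k=(\xi^k,\zeta^k,t^k,r^k)$ and $\rho:=\lambda/a\le1$. We claim that if $k\ge1$ and none of $\Gamma_0,\dots,\Gamma_{k-2}$ is halting, then
\begin{equation}\label{eq:inv}
\begin{gathered}
\xi^k=(\rho^k\code(\Gamma_{k-1}),\,1,\,o^k)\ \text{ with }o^k\in[0,1],\\
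\zeta^k\in Z,\qquad t^k=\lambda/2,\qquad r^k=0 .
\end{gathered}
\end{equation}

Consider the first sweep. By (\ref{eq:sweep}) and (\ref{eq:F0}), after $U$ the memory is $(\lambda\code(\Gamma_0),a,0)$ and the $\zeta$-part lies in $aZ$. At this point
\[
o+t+r=-c_t-c_r=-3\lambda/2 .
\]
The first vector in (\ref{eq:last}) therefore adds $\lambda/2$ to each of these three coordinates. This gives $o=\lambda/2$, $t=a\lambda/2$ and $r<0$, and then $r$ is set to $0$. Division by $a$ yields (\ref{eq:inv}) for $k=1$.

Now suppose that (\ref{eq:inv}) holds for some $k$. Then $\xi^k\in[0,1]^d$, so (\ref{eq:sweep}) applies to the next sweep. Let $s_h^k$ be the $s_h$-coordinate of $\xi^k$. After $U$ we have $o=\lambda(1-s_h^k)$, $t=a\lambda/2$ and $r=-c_r$, so that
\begin{equation}\label{eq:signal}
o+t+r=-\lambda s_h^k .
\end{equation}
If $\Gamma_{k-1}$ is not halting, then $s_h^k=0$, and the vectors (\ref{eq:last}) only reset $r$ to $0$. By Lemma \ref{lem:machine} the memory is $(\lambda\rho^k\code(\Gamma_k),a,\lambda)$. Division by $a$ yields (\ref{eq:inv}) for $k+1$, which proves the claim.

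If $\ell\notin W$, then (\ref{eq:inv}) holds for all $k\ge1$. Thus $\{z^k\}$ is bounded and $y^k\to0$, which is alternative (a).

If $\ell\in W$, let $\Gamma_{k-1}$ be the halting configuration. Then (\ref{eq:inv}) holds for this $k$, and $s_h^k=\rho^k>0$. By (\ref{eq:signal}), the first vector in (\ref{eq:last}) increases $t$ by $\lambda\rho^k/3$. Hence $t^{k+1}>\lambda/2$. Projections never decrease a coordinate, so (\ref{eq:scaled}) gives $at^{j+1}\ge t^j-c_t$ for every $j$. Equivalently,
\[
a^{j+1}(t^{j+1}-\lambda/2)\ge a^j(t^j-\lambda/2).
\]
It follows that $\lim_ja^jt^j\ge a^{k+1}(t^{k+1}-\lambda/2)>0$. So the $t$-coordinate of $y^*$ is positive, and alternative (b) holds by Theorem \ref{thm:cz}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $x^*=0$. Therefore the guarantee, alternative (a), and the relation $\ell\notin W$ are equivalent. This proves (i). The complement of $W$ is not recursively enumerable, so it is not the union of a recursively enumerable set and a finite set. This proves (ii).

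Suppose that functions as in (iii) exist. Given $\ell$, we can compute a rational $K$ such that (\ref{eq:inv}) implies $\|y^k\|\le Ka^k$. Then we can compute $k\ge\max\{k_0(\ell),1\}$ with $K^2a^k<c_0(\ell)$. If $\ell\in W$, inequality (\ref{eq:fejer}) with $x=0$ gives
\[
\|y^k\|^2\ge c_0(\ell)a^k>K^2a^{2k}.
\]
Thus (\ref{eq:inv}) fails, and the machine halts within $k$ steps. Running it for $k$ steps would therefore decide $W$, a contradiction.
\end{proof}

\subsection{The role of the step-sizes}

\begin{proposition}\label{prop:slow}
Let $T=T_{seq}$, where all $\theta_i=0$ and the vectors $n^i\in\N^J$ include the unit vectors. Let $c$ have positive entries, and put $K:=\max_i\|n^i\|_1$. If $k_1\ge1$ and $Kb_k\le B_{k+1}\min_jv_j$ for all $k\ge k_1$, then, coordinatewise,
\[
y^*=(y^{k_1}-B_{k_1}v)_+ .
\]
Such a $k_1$ exists whenever $b_k/B_k\to0$.
\end{proposition}

\begin{proof}
For $k\ge1$ we have $y^k\ge0$, so all coordinates are at least $-b_k$ throughout the sweep that starts at $p^k$. If $P_i$ changes coordinate $j$, then $n^i_j\ge1$ and the resulting point $x$ satisfies $\ip{n^i}{x}=0$. Hence $x_j\le Kb_k$. For $k\ge k_1$, the number $y^k_j-B_kv_j$ therefore either stays the same when $k$ increases by one, or increases to a nonpositive value. So its positive part is constant, and this positive part tends to $y^*_j$.
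\end{proof}

\section{Decidability for Simultaneous Projections}\label{sec:sim}

\subsection{Auxiliary results}

Call a map $G$ on a Euclidean space $V$ \emph{admissible} if
\begin{equation}\label{eq:G}
G(z)=Sz-\sum_{i=1}^r\ip{u_i}{z}_+u_i ,
\end{equation}
where $S$ is symmetric and $S-\sum_iu_iu_i^{\top}$ is positive semidefinite. Such a map is Lipschitz and positively homogeneous, and its positive multiples are admissible. It is the gradient of the nonnegative convex function
\[
H(z):=\tfrac12\Big\langle z,\Big(S-\sum_iu_iu_i^{\top}\Big)z\Big\rangle+\tfrac12\sum_i(-\ip{u_i}{z})_+^2 .
\]
Put $f(z):=H(z)-\frac12\|z\|^2$. Then $\nabla f(z)=G(z)-z$, and convexity of $H$ gives
\begin{equation}\label{eq:semi}
f(z+\delta)\ge f(z)+\ip{\nabla f(z)}{\delta}-\tfrac12\|\delta\|^2 .
\end{equation}
For $I\subseteq\{1,\dots,r\}$ let
\[
M_I:=S-\mathrm{Id}-\sum_{i\in I}u_iu_i^{\top},\qquad\Lambda_I:=\ker M_I .
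\]
With $I(z):=\{i\mid\ip{u_i}{z}>0\}$ we have $\nabla f(z)=M_{I(z)}z$ and $f(z)=\frac12\ip{z}{M_{I(z)}z}$. Let $\gamma\in\left]0,1\right[$ be a lower bound for the absolute values of the nonzero eigenvalues of all the $M_I$. Diagonalization shows that, for all $I$ and $z$,
\begin{equation}\label{eq:eb}
\|M_Iz\|^2\ge\gamma\,|\ip{z}{M_Iz}|,\qquad\|M_Iz\|\ge\gamma\dist(z,\Lambda_I).
\end{equation}

\begin{lemma}\label{lem:growth}
Let $G$ be admissible and let $x^{k+1}=G(x^k)+\varepsilon^k$ for $k\ge0$. Suppose that $\limsup_k\|x^k\|^{1/k}\le1$.

(i) If $\{\varepsilon^k\}$ is bounded, then so are $\{f(x^k)\}$ and $\{x^{k+1}-x^k\}$.

(ii) If $\varepsilon^k\to0$ at a geometric rate, then $\{x^k\}$ converges at a geometric rate to a fixed point of $G$.

(iii) If all $\varepsilon^k=0$, then $f(x^k)\le0$ for all $k$.
\end{lemma}

\begin{proof}
Write $f_k:=f(x^k)$ and $\eta_k:=\frac12\|\varepsilon^k\|^2$. Since $x^{k+1}-x^k=\nabla f(x^k)+\varepsilon^k$, inequalities (\ref{eq:semi}) and (\ref{eq:eb}) give
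\begin{equation}\label{eq:fk}
f_{k+1}\ge f_k+\tfrac12\|\nabla f(x^k)\|^2-\eta_k\ge f_k+\gamma|f_k|-\eta_k .
\end{equation}
Hence both $f_{k+1}\ge(1-\gamma)f_k-\eta_k$ and $f_{k+1}\ge(1+\gamma)f_k-\eta_k$. The growth assumption implies that $(1+\gamma)^{-k}f_k\to0$. Iterating the two inequalities, we obtain
\[
(1-\gamma)^kf_0-\sum_{j<k}(1-\gamma)^{k-1-j}\eta_j\le f_k\le\sum_{j\ge k}(1+\gamma)^{k-1-j}\eta_j .
\]
This proves (iii). It also shows that $f_k$ is bounded in case (i) and tends to $0$ geometrically in case (ii). By the first inequality in (\ref{eq:fk}), the same is true of $\nabla f(x^k)$, and hence of $x^{k+1}-x^k$. The assertions follow.
\end{proof}

\begin{lemma}\label{lem:cesaro}
Let $G$ be admissible, let $g\in V$, and let $z^{k+1}=G(z^k)+g$ for $k\ge0$. If the differences $\delta^k:=z^{k+1}-z^k$ are bounded, then $z^k/k$ converges to a fixed point of $G$.
\end{lemma}

\begin{proof}
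Put $I_k:=I(z^k)$. Since $\delta^k-g=M_{I_k}z^k$, (\ref{eq:eb}) gives
\begin{equation}\label{eq:near}
\delta^k-g\perp\Lambda_{I_k},\qquad\sup_k\dist(z^k,\Lambda_{I_k})<\infty .
\end{equation}
Let $\mathcal L$ be the finite family of all intersections of subspaces $\Lambda_I$. Write $P_\Lambda$ for the orthogonal projection onto $\Lambda$, and let $\mathcal P:=\{P_\Lambda g\mid\Lambda\in\mathcal L\}$.

\emph{Limiting trajectories.} By the Arzel\`a--Ascoli theorem, every sequence of integers $k_j\to\infty$ has a subsequence along which $z^{\lfloor k_jt\rfloor}/k_j$ converges, uniformly for $t\in[1,2]$, to a Lipschitz function $X(t)$. By (\ref{eq:near}), $X(t)$ lies in at least one $\Lambda_I$. Let $\Lambda(t)$ be the intersection of all the $\Lambda_I$ that contain it.

Fix $t\in\left]1,2\right[$. The point $X(t)$ has positive distance from the remaining $\Lambda_I$. So, if $s$ is close to $t$ and $j$ is large, (\ref{eq:near}) forces $\Lambda(t)\subseteq\Lambda_{I_k}$ for all $k$ between $\lfloor k_jt\rfloor$ and $\lfloor k_js\rfloor$. For these $k$ we have $P_{\Lambda(t)}\delta^k=P_{\Lambda(t)}g$. Summing and passing to the limit,
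\[
P_{\Lambda(t)}(X(s)-X(t))=(s-t)P_{\Lambda(t)}g .
\]
Each of the finitely many sets $\{s\mid X(s)\in\Lambda\}$, $\Lambda\in\mathcal L$, has at most countably many isolated points. Therefore $X'(t)\in\Lambda(t)$ for almost every $t$, and so $X'(t)=P_{\Lambda(t)}g$ almost everywhere. For $Y(t):=X(t)/t\in\Lambda(t)$ this gives
\[
\frac{d}{dt}\|Y(t)-g\|^2=-\frac2t\,\|Y(t)-P_{\Lambda(t)}g\|^2\quad\text{almost everywhere}.
\]
Since $\mathcal P$ is finite and $Y$ is continuous, we conclude that, for any $\epsilon\in\left]0,1\right]$,
\begin{equation}\label{eq:lasalle}
\|Y(1+\epsilon)-g\|\ge\|Y(1)-g\|\quad\Longrightarrow\quad Y(1)\in\mathcal P .
\end{equation}

\emph{Convergence.} The sequence $\bar z^k:=z^k/k$ is bounded, and $\|\bar z^{k+1}-\bar z^k\|\le K/k$ for some $K>0$. Suppose that $h_k:=\|\bar z^k-g\|$ does not converge. Choose $\eta<\eta'$ strictly between its lower and upper limits, with $\eta\ne\|x-g\|$ for all $x\in\mathcal P$. There are indices $k_j<k_j'$, with $k_j\to\infty$, such that
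\[
h_{k_j}\le\eta<h_k\quad(k_j<k\le k_j'),\qquad h_{k_j'}\ge\eta' .
\]
Then $h_{k_j}\to\eta$ and $k_j'\ge(1+\epsilon)k_j$, where $\epsilon:=\min\{1,(\eta'-\eta)/K\}$. A limiting trajectory along $\{k_j\}$ satisfies $\|Y(1)-g\|=\eta\le\|Y(1+\epsilon)-g\|$. By (\ref{eq:lasalle}), this contradicts the choice of $\eta$.

Thus $\{h_k\}$ converges. Now (\ref{eq:lasalle}) shows that every cluster point of $\{\bar z^k\}$ lies in the finite set $\mathcal P$. Since $\bar z^{k+1}-\bar z^k\to0$, the sequence converges. Dividing the recursion by $k$ shows that its limit is a fixed point of $G$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $G$ be admissible, as in (\ref{eq:G}), and let $z^{k+1}=G(z^k)+g$ for all large $k$. Then each sequence $\{\ip{u_i}{z^k}\}$ is eventually nonnegative or eventually nonpositive.
\end{lemma}

\begin{proof}
We may assume that the recursion holds for all $k\ge0$. We use induction on $r+\dim V$. The cases $r=0$ and $V=\{0\}$ are trivial.

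If one sequence $\{\ip{u_i}{z^k}\}$ is eventually nonpositive, delete $u_i$. If one is eventually nonnegative, delete $u_i$ and replace $S$ by $S-u_iu_i^{\top}$. The new map is admissible and the induction hypothesis applies. If $S$ has an eigenvector orthogonal to all the $u_i$, then $G$ commutes with the projection onto the orthogonal complement of that eigenvector, and the induction hypothesis applies to the projected sequence.

It remains to exclude the case in which $r\ge1$, every $\{\ip{u_i}{z^k}\}$ takes both signs infinitely often, and $S$ has no such eigenvector. In that case, for any positive numbers $\tau_k$ and $\mu$,
\begin{equation}\label{eq:star}
z^k/\tau_k\to x\ \text{ and }\ G(x)=\mu x\quad\Longrightarrow\quad x=0 .
\end{equation}
Indeed, the sign changes force $\ip{u_i}{x}=0$ for all $i$, and then $Sx=\mu x$.

\emph{Step 1: the growth is sublinear.} The number $\mu:=\limsup_k\|z^k\|^{1/k}$ is finite because $G$ is Lipschitz. Suppose that $\mu>1$. Apply Lemma \ref{lem:growth}(ii) to $G/\mu$ and $z^k/\mu^k$, with errors $g/\mu^{k+1}$. By (\ref{eq:star}) the limit is $0$. As the convergence is geometric, this contradicts the definition of $\mu$.

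Hence $\mu\le1$. By Lemma \ref{lem:growth}(i), $f(z^k)$ and $\delta^k:=z^{k+1}-z^k$ are bounded. Lemma \ref{lem:cesaro} and (\ref{eq:star}) now give $z^k/k\to0$.

\emph{Step 2: the sequence converges.} Put $E_k:=f(z^k)+\ip{g}{z^k}$ and $I_k:=I(z^k)$. Since $\delta^k=\nabla f(z^k)+g$, inequality (\ref{eq:semi}) gives
\begin{equation}\label{eq:E}
E_{k+1}\ge E_k+\tfrac12\|\delta^k\|^2 .
\end{equation}
By Step 1, $E_k=o(k)$, and so $\liminf_k\|\delta^k\|=0$.

For each $I$ with $g\perp\Lambda_I$, fix $z_I$ with $M_Iz_I=-g$, and put $\mathcal E_I:=-\frac12\ip{z_I}{M_Iz_I}$. Suppose that $\|\delta^k\|$ is smaller than all the nonzero numbers $\|P_{\Lambda_I}g\|$. Then $g\perp\Lambda_{I_k}$ by (\ref{eq:near}). For $I=I_k$ we get $\delta^k=M_I(z^k-z_I)$, and (\ref{eq:eb}) yields
\begin{equation}\label{eq:crit}
|E_k-\mathcal E_I|=\tfrac12\,|\ip{z^k-z_I}{M_I(z^k-z_I)}|\le\frac{\|\delta^k\|^2}{2\gamma}.
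\end{equation}
So the nondecreasing sequence $\{E_k\}$ has a bounded subsequence, and it converges to some $E$. By (\ref{eq:E}), $\delta^k\to0$, and (\ref{eq:crit}) holds for all large $k$. There are finitely many values $\mathcal E_I$, so $\mathcal E_{I_k}=E$ eventually. Then (\ref{eq:E}) and (\ref{eq:crit}) give $E-E_{k+1}\le(1-\gamma)(E-E_k)$. By (\ref{eq:E}) again, $\delta^k\to0$ geometrically, and $z^k$ converges to some $z^*$.

\emph{Step 3: the contradiction.} We have $z^*=G(z^*)+g$, and the sign changes force $\ip{u_i}{z^*}=0$ for all $i$. Hence $x^k:=z^k-z^*$ satisfies $x^{k+1}=G(x^k)$ and $\ip{u_i}{x^k}=\ip{u_i}{z^k}$. In particular, (\ref{eq:star}) holds for $\{x^k\}$ too.

If $\mu':=\limsup_k\|x^k\|^{1/k}$ is positive, Lemma \ref{lem:growth}(ii) for $G/\mu'$, with zero errors, gives a contradiction as in Step 1. So $\mu'=0$. Then Lemma \ref{lem:growth}(iii) applies to $G/\sigma$ and $x^k/\sigma^k$ for every $\sigma>0$, and gives $H(x^0)\le\sigma\|x^0\|^2/2$. Thus $H(x^0)=0$, so $x^0$ minimizes $H$ and $x^1=\nabla H(x^0)=0$. All later $x^k$ vanish as well, which contradicts the sign changes.
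\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}

\begin{proof}
We allow $b=0$ in this proof, so as to cover the unperturbed sequence. By Theorem \ref{thm:cz}, $p^k\to y^*$. The inequalities that are strict at $y^*$ are therefore satisfied by $p^k$ for all large $k$. For the remaining indices $i$ put
\[
u_i:=-\sqrt{w_i/a}\;n^i/\|n^i\|,
\]
and let $z^k:=a^{-k}(p^k-y^*)$. From $p^{k+1}=T_{sim}(p^k)-ba^{k+1}v$ and (\ref{eq:proj}) we obtain, for all large $k$,
\[
z^{k+1}=a^{-1}z^k-\sum_i\ip{u_i}{z^k}_+u_i-bv .
\]
The matrix $a^{-1}\mathrm{Id}-\sum_iu_iu_i^{\top}$ is positive semidefinite because $\sum_i\|u_i\|^2\le1/a$. Lemma \ref{lem:signs} now gives (\ref{eq:pattern}).

Let the data be rational. Then $v$ and all the $p^k$ have real algebraic coordinates, and we can compute with them exactly. We show how to test whether a given pair $(k_1,I)$ satisfies (\ref{eq:pattern}) for all $k\ge k_1$. Define $q^{k_1}:=p^{k_1}$ and
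\[
q^{k+1}:=q^k+\sum_{i\in I}w_i\frac{\theta_i-\ip{n^i}{q^k}}{\|n^i\|^2}\,n^i-ba^{k+1}v\qquad(k\ge k_1).
\]
By induction, $\{p^k\}$ satisfies (\ref{eq:pattern}) for all $k\ge k_1$ if and only if $\{q^k\}$ does, and in that case the two sequences coincide.

The linear part of this recursion is a rational symmetric matrix with eigenvalues in $[0,1]$. By diagonalizing it we can compute a representation
\[
q^k=\sum_\mu(\alpha_\mu+k\alpha'_\mu)\mu^k\qquad(k>k_1),
\]
where $\mu$ runs over the set consisting of $1$, $a$ and the positive eigenvalues, and the vectors $\alpha_\mu,\alpha_\mu'$ are real algebraic. Each residual $\ip{n^i}{q^k}-\theta_i$ has a representation of the same form. If its coefficients are not all zero, take the largest $\mu$ that occurs in it, and the highest power of $k$ that occurs with this $\mu$. We can compute an index beyond which this term exceeds the sum of the others in absolute value. The sign of the residual is known from that index on, and the finitely many earlier values can be checked directly. This is the required test.

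Enumerate all pairs $(k_1,I)$. By the first part of the proof, one of them passes the test, and then $y^*=\lim_kq^k=\alpha_1$. The case $b=0$ gives $x^*$. It remains to compare $\phi(y^*)$ with $\phi(x^*)$ and with the optimal value of the rational linear program $\min\{\phi(x)\mid x\in C\}$, which can be done exactly.
\end{proof}

\section{Conclusions}\label{sec:con}

The theorem of alternatives of \cite{CZ15} cannot be supplemented by an effective test for the alternative that occurs, and the guarantee question has no effective necessary and sufficient condition. Both obstacles arise for sequential projections onto half-spaces, with a linear objective function and geometric step-sizes. They persist when the feasible set has interior points, the minimizer is unique and known, and the unperturbed algorithm terminates in one sweep.

A complete effective criterion therefore requires further restrictions. Theorem \ref{thm:sim} shows that, for linear data and geometric step-sizes, it is enough to replace sequential by simultaneous projections with fixed weights. We give no bound on the running time of that decision procedure. We also leave open whether the sequential case remains undecidable when the normals of the half-spaces are linearly independent, and what happens for averages of strings of length two.

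\end{document}
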